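# ZERO DUALITY GAP FOR CONVEX PROGRAMS: A SHORT PROOF OF THE ERNST–VOLLE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible, cone-convex and lower semi-continuous constraint, defined on a real locally convex space with values in a normed space. Ernst and Volle characterized when the duality gap is zero for every convex objective qualified in the sense of Moreau–Rockafellar or, for lower semi-continuous objectives on a Banach space, of Attouch–Brézis. We give a short proof of their theorem, and of its abstract form for penalty functions, under the original hypotheses. Each of their conditions turns out to say that the support functions of the relaxed feasible sets converge pointwise to that of the feasible set. Only textbook functional analysis is used.

## 1. Introduction

The zero duality gap criteria of Champion [3], Ban & Song [2] and Jeyakumar & Li [7] were unified and extended by Ernst & Volle [5]. This note gives a simpler proof of the unified result. We first fix the notation and recall the earlier criteria.

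### 1.1. Convex programs and penalty functions

Let $X$ be a real locally convex space. Its dual $X^*$ carries the weak\* topology unless we say otherwise. We write $\Lambda_0(X)$ for the proper convex functions $X\to\mathbb R\cup\{+\infty\}$, and $\Gamma_0(X)$ for those which are lower semi-continuous (l.s.c.). The indicator and support functions of a set $C$ are $\iota_C$ and $\sigma_C$, and the Fenchel conjugate of $f$ is $f^*$.

Let $Y$ be a real normed space with closed unit ball $B_Y$. It is ordered by a closed convex pointed cone $S$, and a greatest element $\infty_Y$ is adjoined. The class $\Gamma_0(X,Y,S)$ consists of the mappings $g:X\to Y\cup\{\infty_Y\}$, not identically $\infty_Y$, which are convex for $\le_S$ and $S$-l.s.c. The last term means that, for $x_0\in X$, $\varepsilon>0$ and $y\in Y$ with $y\le_S g(x_0)$,

$$g(x)\in (y+\varepsilon B_Y+S)\cup\{\infty_Y\}\quad\text{for all $x$ near $x_0$.}\tag{1}$$

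Given such a $g$, put $A=g^{-1}(-S)$. If $f\in\Lambda_0(X)$ and $\operatorname{dom}f$ meets $A$, the program $P(f,g)$ and its dual $D(f,g)$ have the values

$$\inf P(f,g)=\inf_A f,\qquad \sup D(f,g)=\sup_{\lambda\in S^+}\ \inf_X\,\big(f+\langle\lambda,g\rangle\big).$$

Here $S^+=\{\lambda\in Y^*:\lambda\ge0\text{ on }S\}$, and $\langle\lambda,\infty_Y\rangle=+\infty$ for every $\lambda\in S^+$. The duality gap is zero when the two values agree.

For a non-empty closed convex set $A$, let $\Gamma(A)$ be the set of non-negative $p\in\Gamma_0(X)$ with $p^{-1}(0)=A$. Such a $p$ *penalizes* $f$ if

$$\lim_{n\to\infty}\ \inf_X\,(f+np)=\inf_A f.$$

Since $p^*(0)=0$, the directional derivative of $p^*$ at $0$ is

$$Dp^*(0)(x^*)=\lim_{n\to\infty}n\,p^*(x^*/n).$$

### 1.2. Primal and dual criteria: theorems by Champion, Ban & Song and Jeyakumar & Li

We report these results after [5]. Each characterizes the constraints giving a zero gap for all $f\in\Gamma_0(X)$ which are finite and continuous at a feasible point.

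Champion treats finitely many inequalities $g_i\le0$ on a normed space. With $p=\max\{0,g_1,\dots,g_k\}$, his criterion reads

$$\overline{A+L}=\bigcap_{\varepsilon>0}\overline{[p\le\varepsilon]+L}\quad\text{for every closed linear subspace $L$ of $X$.}\tag{C}$$

Ban & Song obtain an analogue for cones with non-empty interior. Jeyakumar & Li work on a Banach space and assume that each $\langle\lambda,g\rangle$, $\lambda\in S^+$, is l.s.c. Their criterion is the lower semi-continuity of $x^*\mapsto-\sup D(-x^*,g)$.

### 1.3. A general criterion: the theorem by Ernst & Volle

The main result of [5] is its Theorem 3, on penalty functions, from which its Theorem 4, on convex programs, is derived. They are Theorems 1 and 2 below. We know of no other proof in this generality. All our comparisons refer to the preprint version of [5].

The proof of the abstract theorem there runs through thirty-nine numbered relations, (21)–(59). It works with the penalized functions $f+np$ throughout. One implication requires an auxiliary sequence on a separating hyperplane, along which $p$ is shown to tend to zero. Another requires a linear growth estimate for $p$ on a half-space.

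### 1.4. Plan and scope of the paper

We address two questions.

a) *Can the penalty parameter be eliminated at the outset?* Section 2 expresses the dual value, the penalized value and $Dp^*(0)$ through the sets $[p\le\varepsilon]$, all by one lemma.

b) *What is then left to prove?* Section 3 shows that each implication takes a few lines, and that neither the auxiliary sequence nor the growth estimate is needed. Section 4 deduces the criterion for convex programs.

Several ingredients are known. Lemma 1 is a form of the classical identification of the dual value with the l.s.c. hull of the value function at $0$ [8]. Goberna & Volle [6, Propositions 2.1 and 3.1] state such limiting formulas for scalar constraints, and the conic form is implicit in the proof of [5, Theorem 1]. Reading (C) as a continuity property of sub-level sets is Champion's idea. Our contribution is to run the whole proof through formula (4) below.

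We use the following textbook facts.

- **(H1)** If $O$ and $K$ are disjoint non-empty convex sets in a locally convex space and $O$ is open, some continuous linear $\varphi$ satisfies $\varphi(u)<\varphi(v)$ for all $u\in O$ and $v\in K$.
- **(H2)** If $C$ is non-empty and convex and $x\notin\overline C$, then $\sigma_C(x^*)<\langle x^*,x\rangle$ for some $x^*\in X^*$. Thus $\sigma_C^*=\iota_{\overline C}$.
- **(Fenchel–Moreau)** Every $h\in\Gamma_0(X^*)$ satisfies $h=h^{**}$.

The Banach space cases of Proposition 2 also use Baire's theorem and the weak sequential compactness of closed balls in reflexive spaces. No result of [5] and no qualification theorem is assumed.

## 2. Courant–Beltrami functions and relaxed constraints: an answer to question a)

### 2.1. Definition and general properties

For $y\in Y$ let

$$d(y)=\operatorname{dist}(y,-S)=\inf_{w\in S}\|y+w\|,$$

and let $d(\infty_Y)=+\infty$. On $Y$, the function $d$ is sublinear, $1$-Lipschitz and non-decreasing for $\le_S$, and its zero set is $-S$.

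**Definition 1** ([5])**.** The *Courant–Beltrami function* of $g$ is $p_{CB}=d\circ g$.

If $Y=\{0\}$, then $p_{CB}=\iota_A$ and the four statements of Theorem 2 are trivially true. We therefore assume $Y\ne\{0\}$.

**Proposition 1.** *If $g\in\Gamma_0(X,Y,S)$ and $A=g^{-1}(-S)$ is non-empty, then $A$ is closed and convex, and $p_{CB}\in\Gamma(A)$.*

*Proof of Proposition 1:* The properties of $d$ show that $p_{CB}$ is convex and non-negative, with zero set $A$. It remains to check lower semi-continuity.

Let $c<p_{CB}(x_0)$. There is $y\in Y$ with $y\le_S g(x_0)$ and $d(y)>c$: take $g(x_0)$ if it lies in $Y$, and otherwise a large multiple of a vector outside $-S$. Then (1), with $\varepsilon=d(y)-c$, gives $p_{CB}\ge c$ near $x_0$. ∎

### 2.2. The dual value and the directional derivative

**Lemma 1.** *Let $g\in\Gamma_0(X,Y,S)$, and let $f\in\Lambda_0(X)$ be finite at some $x_0\in g^{-1}(-S)$. Then*

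$$\sup D(f,g)=\sup_{\varepsilon>0}\ \inf_{[p_{CB}\le\varepsilon]}f.\tag{2}$$

*Proof of Lemma 1:* Call the right-hand side $m$. For $\lambda\in S^+$ and $w\in S$ we have $\langle\lambda,y\rangle\le\|\lambda\|\,\|y+w\|$. So $\langle\lambda,g\rangle\le\varepsilon\|\lambda\|$ on $[p_{CB}\le\varepsilon]$, and $\inf_X(f+\langle\lambda,g\rangle)\le m+\varepsilon\|\lambda\|$. Letting $\varepsilon\to0$ gives $\sup D(f,g)\le m$.

Now let $s<m$ be real, and choose $\varepsilon>0$ with $f\ge s$ on $[p_{CB}\le\varepsilon]$. Consider the convex subsets of $Y\times\mathbb R$

$$O=\{(y,r):\|y\|<\varepsilon,\ r<s\},\qquad K=\{(y,r):g(x)\le_S y\text{ and }f(x)\le r\text{ for some }x\}.$$

They are disjoint, because $g(x)\le_S y$ implies $p_{CB}(x)\le\|y\|$. Let $\varphi(y,r)=\langle\lambda,y\rangle+\mu r$ separate them as in (H1). Comparing $(0,s-1)\in O$ with $(0,f(x_0))\in K$ gives $\mu>0$, so we may take $\mu=1$.

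Since $(0,s)\in\overline O$, we have $\langle\lambda,y\rangle+r\ge s$ on $K$. As $K$ contains $S\times\{f(x_0)\}$, this forces $\lambda\in S^+$. As $K$ contains $(g(x),f(x))$ whenever both entries are finite, $f+\langle\lambda,g\rangle\ge s$ on $X$. Hence $\sup D(f,g)\ge s$. ∎

**Corollary 1.** *Let $p\in\Gamma(A)$ and $A_\varepsilon=[p\le\varepsilon]$. For every $f\in\Lambda_0(X)$ whose domain meets $A$,*

$$\lim_{n\to\infty}\ \inf_X\,(f+np)=\sup_{\varepsilon>0}\ \inf_{A_\varepsilon}f.\tag{3}$$

*Moreover,*

$$Dp^*(0)=\inf_{\varepsilon>0}\sigma_{A_\varepsilon}.\tag{4}$$

*Proof of Corollary 1:* Relation (3) is Lemma 1 for $Y=\mathbb R$, $S=\mathbb R_+$ and $g=p$, in which case $p_{CB}=p$. Relation (4) is (3) for $f=-x^*$, since $n\,p^*(x^*/n)=-\inf_X(-x^*+np)$. ∎

## 3. The abstract criterion: an answer to question b)

### 3.1. The admissible objective functions

Let $A$ be non-empty, closed and convex. As in [5], $\Xi(A)$ denotes the class of $f\in\Lambda_0(X)$ whose domain meets $A$ and which have the following property.

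**(G)** Whenever $\inf_Xf<s<\inf_Af$, some $x^*\in X^*$ satisfies $\sigma_A(x^*)<\inf_{[f\le s]}x^*$.

A closed convex subset of a reflexive Banach space is *slice-continuous* if it has interior points and its support function is norm-continuous at every $x^*\ne0$.

The next proposition is needed only in Section 4. Ernst & Volle obtain it by citing the Moreau–Rockafellar theorem, the Attouch–Brézis theorem [1] and a separation theorem from [4]. We prove it directly to keep the note self-contained. The argument for β) is the classical one behind the open mapping and Robinson–Ursescu theorems.

**Proposition 2.** *A function $f$ belongs to $\Xi(A)$ in each of the following cases.*

*α) $f\in\Lambda_0(X)$ is finite and continuous at a point of $A$.*

*β) $X$ is a Banach space, $f\in\Gamma_0(X)$, and $\mathbb R_+(\operatorname{dom}f-A)$ is a closed linear subspace.*

*γ) $X$ is a reflexive Banach space, $f\in\Gamma_0(X)$, $\operatorname{dom}f$ meets $A$, and the sets $[f\le s]$, $s>\inf_Xf$, are slice-continuous.*

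*Proof of Proposition 2:* The domain of $f$ meets $A$ in case β) too. Indeed, for $z\in\operatorname{dom}f-A$ we can write $-z=tz'$ with $t\ge0$ and $z'\in\operatorname{dom}f-A$, and then $0=(z+tz')/(1+t)\in\operatorname{dom}f-A$.

Let $\inf_Xf<s<\inf_Af$ and $C=[f\le s]$. By (H2), it suffices to prove that $0\notin\overline{C-A}$.

α) By continuity, there are a number $k$ and a neighborhood $U$ of $0$ with

$$U\subset[f\le k]-A.\tag{5}$$

Choose $t\in(0,1)$ with $r=(1-t)s+tk<\inf_Af$. By convexity, $(1-t)(C-A)+tU$ lies in $[f\le r]-A$, which does not contain $0$. So $C-A$ misses the neighborhood $-\frac t{1-t}U$ of $0$.

β) The Banach space $Z=\mathbb R_+(\operatorname{dom}f-A)$ contains $C-A$. By the preceding argument, it suffices to obtain (5) for a neighborhood $U$ of $0$ in $Z$. With $B_X$ the closed unit ball, put

$$D_k=([f\le k]\cap kB_X)-(A\cap kB_X).$$

For large integers $k$, the convex sets $kD_k$ contain $0$, and they increase to $Z$. By Baire's theorem, some $\overline{kD_k}$ has an interior point $z$ in $Z$. Enlarging $k$, we also have $-z\in kD_k$, so $0$ is interior too. Thus $2U\subset\overline{D_k}$ for a ball $U$ of $Z$ centered at $0$, and so $U\subset\frac12D_k+\frac12U$.

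By iteration, each $u\in U$ equals $\sum_{i\ge1}2^{-i}(x_i-a_i)$, with bounded sequences $(x_i)$ in $[f\le k]$ and $(a_i)$ in $A$. The series $\sum2^{-i}x_i$ and $\sum2^{-i}a_i$ converge to points of these two closed convex sets, which proves (5).

γ) Applying (H1) to $\operatorname{int}C$ and $A$ gives $x^*\ne0$ with $\sigma_C(x^*)\le\inf_Ax^*$, both numbers being finite. By continuity, $\sigma_C$ is bounded by some $M$ on a ball of radius $\delta>0$ about $x^*$. This means that

$$\langle x^*,c\rangle+\delta\|c\|\le M\qquad\text{for all }c\in C.$$

Suppose that $c_n-a_n\to0$, with $c_n\in C$ and $a_n\in A$. Then $\langle x^*,c_n\rangle$ is bounded below, so $(c_n)$ is bounded. A weak subsequential limit of $(c_n)$ lies in both closed convex sets $C$ and $A$. This is impossible, since they are disjoint. ∎

### 3.2. The abstract zero duality gap theorem

**Theorem 1** (Ernst & Volle [5, Theorem 3])**.** *Let $A$ be a non-empty closed convex subset of a real locally convex space $X$. Let $p\in\Gamma(A)$ and $X^*\subset\mathcal F\subset\Xi(A)$. The following are equivalent.*

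*(i) $p$ penalizes every $f\in\mathcal F$.*

*(ii) $Dp^*(0)=\sigma_A$.*

*(iii) $Dp^*(0)\in\Gamma_0(X^*)$.*

*(iv) $p$ satisfies (C).*

*Proof of Theorem 1:* Put $h=Dp^*(0)$. By (4), $h=\inf_\varepsilon\sigma_{A_\varepsilon}\ge\sigma_A$. So (ii) says that *every strict inequality $\sigma_A(x^*)<c$ remains true with some $A_\varepsilon$ in place of $A$.*

(i) ⇒ (ii). Since $p$ penalizes $-x^*$, relations (3) and (4) give $-h(x^*)=\inf_A(-x^*)=-\sigma_A(x^*)$.

(ii) ⇒ (i). Let $f\in\mathcal F$ and $s<\inf_Af$. By (3) and the inclusion $A\subset A_\varepsilon$, it suffices to find $\varepsilon$ with $f\ge s$ on $A_\varepsilon$. If $s\le\inf_Xf$, any $\varepsilon$ will do. Otherwise (G) gives $x^*$ with $\sigma_A(x^*)<\inf_{[f\le s]}x^*$. This remains true for some $A_\varepsilon$, which therefore misses $[f\le s]$.

(ii) ⇔ (iii). The function $\sigma_A$ belongs to $\Gamma_0(X^*)$. For the converse we take conjugates, as in [5, Lemma 2]. We have $h^*=\sup_\varepsilon\iota_{A_\varepsilon}=\iota_A$, so (iii) gives $h=h^{**}=\sigma_A$.

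(ii) ⇒ (iv). The inclusion "⊂" in (C) is clear. If $x\notin\overline{A+L}$, (H2) gives $x^*$ with $\sigma_{A+L}(x^*)<\langle x^*,x\rangle$. Then $x^*$ vanishes on $L$, and $\sigma_A(x^*)<\langle x^*,x\rangle$. This remains true for some $A_\varepsilon$, so $x\notin\overline{A_\varepsilon+L}$.

(iv) ⇒ (ii). Both $h$ and $\sigma_A$ vanish at $0$. Let $x^*\ne0$ and let $c>\sigma_A(x^*)$ be real. Take $L=\ker x^*$ and $x$ with $\langle x^*,x\rangle=c$. Then $x\notin\overline{A+L}$, so $x\notin A_\varepsilon+L$ for some $\varepsilon$. In other words, the interval $x^*(A_\varepsilon)$ omits $c$. It contains $x^*(A)$, hence lies below $c$. Thus $h(x^*)\le c$, and so $h\le\sigma_A$. ∎

**Remark 1.** The closures in (C) cannot be dropped. In $\mathbb R^2$, take $A=\{(u,v):u>0,\ uv\ge1\}$, $p=\operatorname{dist}(\cdot,A)$ and $L=\mathbb R\times\{0\}$. Then (ii) holds, but $A+L=\{v>0\}$ while $\bigcap_\varepsilon(A_\varepsilon+L)=\{v\ge0\}$.

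**Remark 2.** The weak\* topology in (iii) cannot be replaced by the norm topology. On $\ell^1$, let $p(x)=\sum_k2^{-k}|x_k|$ on the closed unit ball and $p=+\infty$ elsewhere. Then $A=\{0\}$, and $h$ is norm-continuous by (4). Yet each $A_\varepsilon$ contains a vector of the canonical basis, so $h(1,1,\dots)=1$.

## 4. The general zero duality gap theorem

**Theorem 2** (Ernst & Volle [5, Theorem 4])**.** *Let $g\in\Gamma_0(X,Y,S)$ with $A=g^{-1}(-S)$ non-empty. Let $\mathcal F$ be the class of all functions satisfying α) of Proposition 2 or, if $X$ is a Banach space, the class of all functions satisfying β). The following are equivalent.*

*(i) $P(f,g)$ has zero duality gap for every $f\in\mathcal F$.*

*(ii) $p_{CB}$ penalizes every $f\in\mathcal F$.*

*(iii) $p_{CB}$ satisfies (C).*

*(iv) $Dp_{CB}^*(0)$ is weak\* lower semi-continuous.*

*If instead $X$ is a reflexive Banach space and $\mathcal F$ is the class defined by γ), then (iii) and (iv) are still equivalent, and they imply (i) and (ii).*

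*Proof of Theorem 2:* Propositions 1 and 2 give $p_{CB}\in\Gamma(A)$ and $\mathcal F\subset\Xi(A)$. By (2) and (3),

$$\sup D(f,g)=\lim_{n\to\infty}\ \inf_X\,(f+np_{CB})\qquad\text{for all }f\in\mathcal F,$$

so (i) and (ii) are equivalent.

By (4), $Dp_{CB}^*(0)$ is a decreasing limit of convex functions which majorize $\sigma_A$ and vanish at $0$. It is therefore convex and proper, and (iv) says that it belongs to $\Gamma_0(X^*)$.

The classes defined by α) and β) contain $X^*$, so Theorem 1 gives the equivalence of (ii), (iii) and (iv). In case γ), apply Theorem 1 to the class $\Xi(A)$, which contains both $X^*$ and $\mathcal F$. ∎
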